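# Unintended Stratification: Retraining Creates Qualification Rate Disparities Between Identical Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a classifier that never sees group membership *create* lasting inequality between identical groups? Raab and Liu showed that it can preserve an inherited gap when isolated groups follow the replicator equation, and they conjectured that weak exchange between groups would close that gap. We prove the conjecture for the replicator equation. We then show that it fails when agents imitate by consulting one peer per round. In that process, every fluctuation of the classifier, in either direction, widens the gap in log-odds. For a broad class of learning algorithms and every sample size $N$, retraining turns arbitrarily small differences between isolated groups into complete stratification.

With exchange at rate $\varepsilon$ there is a phase transition. For a plug-in Bayes classifier and two groups of equal size, it occurs asymptotically at $N\varepsilon=2\lambda^2/(2+\lambda)$, where $\lambda$ is the eigenvalue governing the stability of the global qualification rate. Above the threshold, the gap vanishes exponentially. Below it, the gap concentrates at an explicit positive value, however small it was initially. We also show that an exact Bayes classifier can create disparity, and that stratification extends to any number of strategies and classifiers when there are many groups. Without feedback from the population to the classifier, small gaps remain small on average.

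## 1 Introduction

Classifiers that allocate credit, jobs and education change what it pays to do, and they are then retrained on the behavior they have induced. A criterion that holds in each round, such as equalized odds [2], need not describe where this loop leads [3]. *Long-term fairness* asks instead whether the qualification rates of different groups become equal.

Raab and Liu [1] posed this question for groups with the same features, the same incentives and the same group-blind classifier. Qualification spreads by imitation within each group, modelled by the replicator equation. They proved that an initial disparity can last forever.

That persistence is neutral, since nothing in the model creates a gap or restores one that has been reduced. The authors named perfect isolation as their weakest assumption and conjectured that weak exchange of strategies would bring long-term fairness. They also proposed seeking a more robust symmetric explanation of disparity in the limited information of agents, and suggested settings with several classifiers and additional strategies.

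We give such an explanation. It has two ingredients: agents learn from finitely many peers, and classifiers learn from finitely many agents.

### 1.1 Our contributions

Our first contribution is to show that retraining creates disparity (Theorem 3). Isolated groups separate until all but at most one are almost fully qualified or almost fully unqualified. A gap of constant size survives sufficiently weak exchange along any network. The bounds are non-asymptotic and allow any number of groups.

Our second and main contribution is to determine how much exchange is needed (Theorem 4). For two groups of equal size we obtain the exact threshold and the exact limiting gap. For arbitrary groups we locate the threshold within an explicit factor, which is one when the equilibrium qualification rate is $1/2$. Theorem 5 shows that a classifier that overcorrects produces disparity without any sampling noise.

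Our third contribution concerns any number of strategies and classifiers, trained by algorithms with unlimited memory (Theorem 6). With many groups, the typical group becomes nearly uniform in its strategy while the population remains diverse.

Finally, we identify conditions that prevent stratification (Theorems 7 and 8). These include a proof of the conjecture of [1] for the replicator equation itself.

### 1.2 Related work

Coate and Loury [4] and Liu et al. [5] explain disparity by multiple self-confirming equilibria. Mouzannar et al. [6] and Zhang et al. [7] study when selection policies equalize qualifications. Hashimoto et al. [8] show that retraining amplifies disparity between groups with different data distributions. Evolutionary models of retraining have since been developed by Saig and Rosenfeld [9] and Couto et al. [10]. In the model of Pokharel et al. [11], randomness separates identical groups temporarily, and an affinity advantage makes the separation last.

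The closest conclusion to ours is that of Bowles, Loury and Sethi [12]: under sufficient segregation, negligible differences can grow without discrimination. Their mechanism is a spillover that makes skills cheaper for people with skilled peers. In our setting each strategy has exactly the same payoff in every group at every time. A critical migration rate also arises for polygenic traits under common selection [13].

Our imitation rules come from Schlag [14] and Hofbauer and Schlag [15]. For a single population, discrete-time models with the same continuous limit are known to behave differently [16]. Pairwise updating can push a population toward the boundary [17, 18], and fluctuations can have the opposite effect when generations overlap [19]. We study what happens when a shared classifier holds the *average* of several populations away from the boundary.

Our proofs use occupation measures in the manner of stochastic persistence theory [20]. Theorem 6 combines volume expansion, used for learning in games by Cheung and Piliouras [21], with the counting idea behind data-rate theorems in control [22].

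## 2 Formulation

*All proofs appear in Appendix B.*

We keep the population model of [1] and its running example, a bank lending to several communities. There are $n\ge2$ **groups**, each a continuum of agents, with positive weights $\mu_g$ summing to one. Group $g$ has **qualification rate** $s_g$, initially in $(0,1)$. Write

$$\bar s=\sum_g\mu_gs_g,\qquad a=\min_gs_g,\qquad b=\max_gs_g,\qquad D=b-a.$$

**Long-term fairness** means $D[t]\to0$.

An agent with qualification $y\in\{0,1\}$ has a feature $X$ with density $q_y$, whatever her group. A policy $\pi$ maps $X$ to a decision $\hat y$, so every policy satisfies equalized odds. The agent's success is $U_{y\hat y}$, and $W_y(\pi)$ is its mean given $y$.

Each round consists of training, imitation and exchange, in that order. We write $\mathbb E_t$ for expectation given everything before the training in round $t$, and $\operatorname{avg}_TZ=\frac1T\sum_{t<T}Z[t]$.

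### 2.1 Imitation and exchange

**Assumption 1.** Imitation replaces each $s_g$ by $f_\pi(s_g)$, where $f_\pi$ is an increasing bijection of $[0,1]$ and

$$\operatorname{logit}f_\pi(s)=\operatorname{logit}s+\ell_\pi(s),\qquad \ell_\pi\in C^1[0,1],\qquad|\ell_\pi|\le L.$$

The **replicator equation** used in [1] is $f_\pi(s)=sW_1/\bar W$, where $\bar W=sW_1+(1-s)W_0$. Its shift $\ell_\pi=\log(W_1/W_0)$ does not depend on $s$, so it conserves differences in log-odds. We compare it with two processes defined at the level of agents.

In **pairwise imitation**, each agent meets one random member of her group. She copies that peer with a probability, at most $\bar u<1$, that may depend in any way on their qualifications, features and decisions. In **proportional imitation** [14], this probability is $\beta(U_{\rm peer}-U_{\rm own})_+$.

In **search of depth $d$** (cf. [15]), successes are scaled to lie in $(0,1)$. An agent inspects up to $d$ peers in turn, stopping to copy each with probability equal to that peer's success. If she copies nobody, she keeps her strategy.

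**Proposition 1.** *Pairwise imitation gives $f_\pi(s)=s+us(1-s)$ for some $u=u(\pi)\in[-\bar u,\bar u]$, and*

$$u^2/2\le\ell'_\pi\le u^2/(1-\bar u).$$

*For proportional imitation, $u=\beta(W_1-W_0)$. Search of infinite depth gives the replicator equation. Search of any finite depth $d$ gives $\ell'_\pi\ge c_d(W_1-W_0)^2$ with $c_d>0$.*

When $\ell'_\pi>0$, the better-qualified community gains more log-odds in a round that rewards qualification, and loses less in a round that penalizes it.

**Assumption 2.** Exchange replaces $\mathbf s$ by $P[t]\mathbf s$, where $P[t]$ is a stochastic matrix with diagonal entries at least $1-\varepsilon$, and $\varepsilon\le1/4$. The matrix may depend on the past.

Exchange is **uniform** if it replaces each $s_g$ by $(1-\varepsilon)s_g+\varepsilon\bar s$.

### 2.2 Retraining

We work in the regime where the classifier prevents either strategy from taking over.

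**Assumption 3 (self-correction).** There are $\zeta>0$ and a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If a strategy has population share at least $1-\eta$, then with conditional probability at least $1-\omega(\eta)$, imitation multiplies its odds by at most $e^{-\zeta}$ in every group.

**Assumption 4 (fluctuation).** Always $\ell'_\pi\ge0$, and $\alpha[t]=\min\{1,\min_s\ell'_{\pi[t]}(s)\}$ satisfies $\mathbb E_t\alpha[t]\ge\sigma^2>0$.

The main simulation of [1] has

$$U_{1\hat0}>U_{0\hat0},\qquad U_{0\hat1}>U_{1\hat1}.\tag{1}$$

Thus qualification pays when the bank rejects everyone, and does not pay when it accepts everyone.

**Proposition 2.** *Assume proportional imitation and (1). Consider any algorithm that maps $N$ fresh labelled samples from the whole population to a policy. Suppose it rejects everyone if all labels are $0$ and accepts everyone if all labels are $1$. Then Assumptions 3 and 4 hold.*

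## 3 Dynamics

### 3.1 Stratification

Draw one agent from the least qualified group and one from the most qualified. The probability that only the first is qualified is $a(1-b)$. It is small only if one of these groups is near an extreme.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $D[0]>0$.*

*(i) Almost surely, $\limsup_T\operatorname{avg}_T\,a(1-b)\le6\varepsilon/\sigma^2$.*

*(ii) Under Assumption 3, there are $c_0,\varepsilon_0>0$, depending only on $L,\zeta,\omega$, such that for $\varepsilon\le\varepsilon_0$, almost surely,*

$$\liminf_T\operatorname{avg}_TD\ge c_0-\sqrt{6\varepsilon/\sigma^2}.$$

*(iii) If $\varepsilon=0$ and $s_g[0]>s_h[0]$, then*

$$\mathbb E\sum_{t\ge0}s_h[t]\,(1-s_g[t])\le\frac2{\sigma^2}\log\frac1{s_g[0]-s_h[0]}.$$

Suppose that the communities are isolated and begin with distinct rates. By (iii), for every $\eta>0$, almost surely at most one of them has a rate in $[\eta,1-\eta]$ at each sufficiently late time. By (ii), they do not all settle at the same extreme. The bank corrects movements of $\bar s$, but its training sample in any round has the same law for every spread around $\bar s$.

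### 3.2 The critical rate of exchange

The **plug-in classifier** computes the qualified fraction $\hat s$ among $N$ fresh samples. It deploys the policy that would be Bayes-optimal if $\bar s$ were $\hat s$. Write $f_r$ and $\ell_r$ for the response when $\hat s=r$.

**Assumption 5.** There are $s^*\in(0,1)$, $0<K_0\le K\le K_1<8$, $\gamma\ge0$ and $C$ such that, for all $r,s\in[0,1]$,

$$f_r(s)=s-k_r(s)\,s(1-s)(r-s^*),\qquad K_0\le k_r(s)\le K_1,\qquad|k_r(s)-K|\le C|r-s^*|,$$

$$\ell'_r(s)\ge0,\qquad\big|\ell'_r(s)-\gamma K^2(r-s^*)^2\big|\le C|r-s^*|^3.$$

The first line describes a single stable equilibrium hyperplane $\bar s=s^*$. The bound $K_1<8$ excludes unstable overcorrection.

For example, take proportional imitation. Suppose that $W_1-W_0$ is continuous in $r\in[0,1]$, vanishes only at $s^*$, and is $C^2$ near $s^*$ with negative slope. Then Assumption 5 holds with $\gamma=1$ whenever $\beta$ is small enough that $K_1<8$. The replicator equation has $\gamma=0$.

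Put

$$v^*=s^*(1-s^*),\qquad\lambda=-Kv^*\in(-2,0),\qquad\kappa_c=\frac{2\gamma\lambda^2}{2+\lambda}.$$

Here $\lambda$ is the derivative of the one-round change in $\bar s$ at the equal state $s^*\mathbf 1$, under exact training. It plays the role of the nonzero eigenvalue in [1].

**Theorem 4.** *Let Assumptions 1 and 5 hold, with uniform exchange at a rate $\varepsilon_N$ such that $N\varepsilon_N\to\kappa\in(0,\infty)$. For all sufficiently large $N$, the following hold almost surely from every initial state with $D[0]>0$.*

*(i) If $\kappa<\kappa_c$, then $\liminf_T\operatorname{avg}_TD\ge c$, where $c>0$ depends on neither $N$ nor the initial state.*

*(ii) Suppose that $\kappa>\kappa_c/(4v^*)$, or that $\kappa>\kappa_c$ and there are two groups of equal size. Then*

$$\limsup_T\frac1T\log D[T]\le-\frac{\kappa-\kappa_c}{2N}.$$

*(iii) Suppose that $\kappa<\kappa_c$ and there are two groups of equal size. Let $\delta_\kappa$ be the unique solution in $(0,\min\{s^*,1-s^*\})$ of*

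$$\frac{2\gamma K^2v^*}{2-K(v^*-\delta^2)}=\kappa\left(\frac{s^*}{s^{*2}-\delta^2}+\frac{1-s^*}{(1-s^*)^2-\delta^2}\right).\tag{2}$$

*Then $\limsup_T\operatorname{avg}_T|D-2\delta_\kappa|\le\eta_N$, for deterministic numbers $\eta_N\to0$.*

Below the threshold, a program that temporarily narrows the gap without making it exactly zero has no effect on its limiting size. As $\kappa\to0$, the gap $2\delta_\kappa$ tends to the largest value compatible with $\bar s=s^*$.

### 3.3 Exact classifiers

The threshold $\kappa_c$ diverges as $\lambda$ approaches $-2$. Beyond that point, overcorrection can supply the fluctuations that sampling supplied above.

**Theorem 5.** *There are Gaussian feature densities, successes satisfying (1), a proportional imitation rule, and constants $c,\varepsilon_1>0$ with the following property. Let the exact Bayes classifier be deployed in every round. For any groups and uniform exchange at any rate $\varepsilon\le\varepsilon_1$, Lebesgue-almost every initial state has $\limsup_tD[t]\ge c$.*

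### 3.4 Many strategies and classifiers

Now allow $m\ge2$ strategies, such as qualifying in different domains or declining to participate. The law of an agent's features depends only on her strategy, and a policy may consist of several classifiers. Pairwise imitation changes a group's strategy shares $p$ by

$$p_i\mapsto p_i\big(1+(Ap)_i\big).\tag{3}$$

Here $A_{ij}$ is the probability that a $j$-agent copies an $i$-peer, minus the reverse probability. The matrix $A=A(\pi)$ is skew-symmetric, with $|A_{ij}|\le\bar u$. Put $L=\log\frac{1+\bar u}{1-\bar u}$.

Take $n$ isolated groups of equal size. Draw their initial log-odds vectors $(\log(p_i/p_m))_{i<m}$ independently and uniformly from a common cube of side $\delta$, which may be arbitrarily small. In each round the learner receives the strategies and features of $N$ random members of the population. Its policy may depend in any way on all samples so far and on independent randomness.

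Let $h(p)=1-\sum_ip_i^2$ be the probability that two agents drawn from $p$ use different strategies. Let $\bar p$ be the population shares.

**Theorem 6.** *If $\mathbb E_tA_{ij}[t]^2\ge\sigma^2$ for all $t$ and all $i\ne j$, then for every $T$,*

$$\mathbb E\operatorname{avg}_T\frac1n\sum_gh(p_g)\le\frac{9(m-1)}{\sigma^2}\left(\frac{\log(N+1)}n+\frac{\log(1+2LT/\delta)}T\right).$$

*Under Assumption 3, also $\liminf_T\operatorname{avg}_Th(\bar p)\ge c_0$ almost surely, where $c_0>0$ depends only on $m,L,\zeta,\omega$.*

Thus, with many communities, a person's community comes close to determining her strategy, although no classifier observes it. After the proof we verify both hypotheses for a model with $m$ separately trained classifiers.

## 4 Interventions

We first consider increasing exchange and steadying the classifier. Neither requires a departure from equalized odds.

**Theorem 7.** *Let Assumption 1 hold, and let the sequence of policies be arbitrary.*

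*(i) Under the replicator equation, with a fixed irreducible exchange matrix having positive diagonal, $D[t]\to0$ geometrically.*

*(ii) Under any response, with uniform exchange and $\bar\alpha[t]=\max\{0,\max_s\ell'_{\pi[t]}(s)\}$,*

$$D[T]\le\frac{D[0]}{a[0](1-b[0])}\,(1+\varepsilon)^{-T}\exp\Big(\sum_{t<T}\bar\alpha[t]\Big).$$

Part (i) proves the conjecture of [1] for its original update equation. For pairwise imitation, part (ii) gives long-term fairness whenever

$$\limsup_T\operatorname{avg}_Tu^2<(1-\bar u)\log(1+\varepsilon).$$

Together with Theorem 3, this identifies the mean square of the incentive $u$ as the quantity that exchange must offset.

**Feedback control.** To first order, the group-dependent controller of [1] adds a multiple of $\bar s-s_g$ to each $s_g$. A controller that makes this correction exactly is the same as uniform exchange. Theorem 4 therefore gives it a minimum effective strength.

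**Removing feedback.** Fluctuation alone does not account for our results. The classifier must also respond to the population.

**Theorem 8.** *Let Assumptions 1 and 2 hold. Let all initial rates lie in $[S,S+\delta]$, where $S$ is uniform on $[\frac14,\frac12]$ and $\delta\le\frac14$. If the sequence of policies is independent of $S$, then $\mathbb E\,D[T]\le4\delta$ for every $T$.*

In particular, the classifiers that stratified one region would not do so if replayed in an independent region of this kind.

## 5 Discussion and limitations

Equal features, equal incentives and equalized odds do not make equality stable. Disparity can grow from an arbitrarily small seed and withstand contact between groups. The replicator equation misses this because it describes unlimited search, in which the amplifying term vanishes.

The effect depends on the imitation rule. If only some agents revise in each round and those agents search without limit, then $\ell'_\pi\le0$, and Theorem 7(ii) gives fairness for every $\varepsilon>0$. The sampling effect is also of second order, so it can be weak. The main example of [1], with proportional imitation at $\beta=1/6$, has $\lambda\approx-0.1$ and $\kappa_c\approx0.01$. We treat groups as infinite and make no empirical claim about the causes of observed inequality.

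Three questions remain. For general group sizes, Theorem 4 leaves open the range $\kappa_c\le\kappa\le\kappa_c/(4v^*)$. Theorem 5 shows that a large gap recurs, but does not bound its time average. Theorem 6 requires many groups and does not allow exchange.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $Z'$, $Z^+$ | A state variable after imitation, and after the full round |
| $\Delta$ | The log-odds gap $\operatorname{logit}b-\operatorname{logit}a$ |
| $\rho$ | $1-e^{-\Delta}=D/(b(1-a))$, so that $D\le\rho\le1$ |
| $v$ | $\sum_g\mu_gs_g(1-s_g)$ |
| $w$ | $\bar s(1-\bar s)$, so that $w-v=\sum_g\mu_g(s_g-\bar s)^2$ |

A prime on a function, as in $\ell'$, denotes its derivative.

## Appendix B. Proofs

We repeatedly use the *martingale law of large numbers*: averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

### Proof of Proposition 1

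Let $u$ be the probability that an unqualified agent copies a qualified peer, minus the reverse probability. Each kind of meeting has mass $s(1-s)$, so $f(s)=s+us(1-s)$. Hence

$$\ell(s)=\log\frac{1+u(1-s)}{1-us},\qquad\ell'(s)=\frac{u^2}{(1+u(1-s))(1-us)}.\tag{4}$$

One factor in the last denominator lies in $[1,2]$ and the other in $[1-\bar u,1]$. This gives the bounds. The formula for proportional imitation follows from $z_+-(-z)_+=z$.

In a search, each inspection ends in copying with probability $\bar W$. Therefore

$$f(s)=s\Big(W_1\sum_{j=0}^{d-1}(1-\bar W)^j+(1-\bar W)^d\Big),$$

which equals $sW_1/\bar W$ for $d=\infty$. The same formula gives $1-f(s)$ if the leading $s$ and $W_1$ are replaced by $1-s$ and $W_0$. For finite $d$, put $R(W)=1/\sum_{j=1}^d(1-W)^{-j}$. Then

$$\ell(s)=\log\frac{W_1+R(\bar W)}{W_0+R(\bar W)},\qquad\ell'(s)=\frac{-R'(\bar W)(W_1-W_0)^2}{(W_1+R(\bar W))(W_0+R(\bar W))}.$$

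Finally, $R'<0$ on the compact interval $[\min U,\max U]$. ∎

### Proof of Proposition 2

The function $\ell$ in (4) is nondecreasing, so

$$\log(1+u)\le\ell(s)\le-\log(1-u).\tag{5}$$

By (1), there is $u_0>0$ such that $u\ge u_0$ after an all-$0$ sample and $u\le-u_0$ after an all-$1$ sample. This gives Assumption 3 with $\zeta=\log(1+u_0)$ and $\omega(\eta)=N\eta$. The sample is unanimous with probability at least $2^{1-N}$, so Assumption 4 holds with $\sigma^2=2^{-N}u_0^2$. ∎

### Two lemmas

**Lemma A.** *If $D>0$, then*

$$\frac{\rho'}\rho=1+a(1-b)\,\frac{1-e^{-(\ell(b)-\ell(a))}}D.\tag{6}$$

*Under Assumption 2, $\rho^+\ge(1-2\varepsilon)\rho'$. Under uniform exchange,*

$$\frac{\rho^+}{\rho'}=\frac{1-\varepsilon}{\big(1-\varepsilon+\varepsilon\frac{\bar s'}{b'}\big)\big(1-\varepsilon+\varepsilon\frac{1-\bar s'}{1-a'}\big)}.\tag{7}$$

*Proof.* Imitation preserves the order of the groups, so $\Delta'=\Delta+\ell(b)-\ell(a)$. Since $e^{-\Delta}/\rho=a(1-b)/D$, we obtain (6).

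Exchange gives $b'-\varepsilon D'\le b^+\le b'$ and $a'\le a^+\le a'+\varepsilon D'$. This proves the inequality. For (7), substitute the uniform exchange formula into $\rho=D/(b(1-a))$. ∎

**Lemma B.** *Let Assumptions 2 and 3 hold, with $m$ strategies and an interior initial state. Suppose imitation never multiplies the odds of a strategy by more than $e^L$. There are $\varepsilon_0,C_0>0$, depending only on $L,\zeta,\omega$, such that for $\varepsilon\le\varepsilon_0$ and each strategy $i$, almost surely,*

$$\limsup_T\operatorname{avg}_T(1-\bar p_i)^{-1/2}\le C_0.$$

*Consequently, $\liminf_T\operatorname{avg}_T(1-\max_i\bar p_i)\ge c_0:=(mC_0)^{-2}$.*

*Proof.* Fix $\eta\in(0,1)$ with $\theta:=e^{-\zeta}+\omega(\eta)e^L<1$. Let $Z_g=1/(1-p_{g,i})$, which is one plus the odds of $i$ in group $g$. Let $Z$ be the least number such that the groups with $Z_g\le Z$ have total weight at least $\eta/2$. Then

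$$\frac\eta{2Z}\le1-\bar p_i\le\frac\eta2+\frac1Z.\tag{8}$$

Let $M$ be the largest factor by which imitation multiplies the odds of $i$ in any group. Each group has $Z_g^+\le(1+MZ_g)/(1-\varepsilon)$, so $Z^+\le(1+MZ)/(1-\varepsilon)$.

If $Z\ge2/\eta$, then (8) and Assumption 3 give $\mathbb E_tM\le\theta$. Otherwise $MZ\le2e^L/\eta$. For $\varepsilon\le\varepsilon_0:=\min\{\frac14,\frac{1-\theta}2\}$, it follows that

$$\mathbb E_tZ^+\le\theta_1Z+C_1,\qquad\theta_1=\frac{2\theta}{1+\theta}<1,\qquad C_1=2+4e^L/\eta.$$

Thus $\sup_t\mathbb EZ[t]<\infty$ and $\mathbb E_t\sqrt{Z^+}\le\sqrt{\theta_1Z}+\sqrt{C_1}$. Applying the martingale law to $\sqrt{Z^+}-\mathbb E_t\sqrt{Z^+}$ yields

$$\limsup_T\operatorname{avg}_T\sqrt Z\le\frac{\sqrt{C_1}}{1-\sqrt{\theta_1}}.$$

The first claim follows from (8). For the second, use $(1-\max_i\bar p_i)^{-1/2}\le\sum_i(1-\bar p_i)^{-1/2}$ and Jensen's inequality. ∎

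### Proof of Theorem 3

Write $I=a(1-b)\le1/4$. We have $\ell(b)-\ell(a)\ge\alpha D$. By concavity,

$$\frac{1-e^{-\alpha D}}D\ge1-e^{-\alpha}\ge0.6\,\alpha.$$

Using (6) and $\log(1+z)\ge z/(1+z)$, we obtain $\log(\rho'/\rho)\ge\alpha I/2$. Also $\log(\rho^+/\rho')\ge\log(1-2\varepsilon)\ge-3\varepsilon$. Since $\rho[T]\le1$ and $\rho[0]\ge D[0]$, every trajectory satisfies

$$\sum_{t<T}\alpha[t]I[t]\le2\log\frac1{D[0]}+6\varepsilon T.\tag{9}$$

The variables $(\alpha[t]-\mathbb E_t\alpha[t])I[t]$ are bounded martingale differences. Dividing (9) by $T$ therefore proves (i).

Either $a\le\sqrt I$ or $1-b\le\sqrt I$. As $a\le\bar s\le b$, both cases give $D\ge\min\{\bar s,1-\bar s\}-\sqrt I$. Lemma B, part (i) and Jensen's inequality prove (ii).

If $\varepsilon=0$, the derivation of (9) applies to any ordered pair of groups. Take expectations and let $T\to\infty$ to obtain (iii). ∎

### Proof of Theorem 4

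We reduce the theorem to statements about stationary laws, and then compute the growth rate of $\rho$ under those laws as $N\to\infty$. Constants $C$ and $C_j$ do not depend on $N$. The *corners* are the states $\mathbf 0$ and $\mathbf 1$.

**Step 1: Stationary laws.** If $\bar s\le\eta$, Markov's inequality gives $\Pr(\hat s>s^*/2)\le2\eta/s^*$. When $\hat s\le s^*/2$, applying (5) pointwise with $u=k_{\hat s}(s)(s^*-\hat s)$ gives $\ell\ge\log(1+K_0s^*/2)$. The same reasoning applies near $\bar s=1$. So Assumption 3 holds uniformly in $N$.

The state is a Markov chain on $[0,1]^n$ whose transition operator preserves continuous functions. Apply the martingale law to a countable dense family of such functions. It shows that, almost surely, every weak limit point of the empirical measures of the trajectory is stationary. Since $w^{-1/2}\le\bar s^{-1/2}+(1-\bar s)^{-1/2}$, Lemma B and lower semicontinuity place every such limit, for large $N$, in

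$$\mathcal M_N=\Big\{\text{stationary laws }\nu:\int w^{-1/2}\,d\nu\le2C_0\Big\}.$$

Let $\Lambda$ be the sum of the logarithms of the right sides of (6) and (7), so that $\rho^+=\rho e^\Lambda$. For each value of $\hat s$, it extends to a bounded continuous function off the corners, including states with $D=0$. Let $G_N(\mathbf s)=\mathbb E[\Lambda\mid\mathbf s]$. By the martingale law,

$$\frac1T\log\rho[T]-\operatorname{avg}_TG_N\to0\quad\text{almost surely}.\tag{10}$$

Since $\rho\le1$, every empirical limit point lies in

$$\mathcal M_N^-=\Big\{\nu\in\mathcal M_N:\int G_N\,d\nu\le0\Big\}.$$

In Steps 2–4, take any $\nu_N\in\mathcal M_N$ converging weakly to a law $\nu$ along a sequence $N\to\infty$. Let $\langle\cdot\rangle$ denote expectation over one round started from $\nu_N$. Put

$$x=\bar s-s^*,\qquad\xi=\hat s-\bar s,\qquad y=x+\xi.$$

Given the state, $\xi$ has mean zero, variance $w/N$, and $j$th absolute moment at most $C_jN^{-j/2}$.

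**Step 2: Moment bounds.** Uniform exchange preserves $\bar s$. Hence

$$x^+=(1-kv)x-kv\xi,\qquad k\in[K_0,K_1],\qquad|k-K|\le C|y|,\tag{11}$$

where $k$ is a weighted average of the values $k_{\hat s}(s_g)$. Let $c=\min\{K_0,8-K_1\}\le4$. Since $v\le1/4$,

$$|x^+|\le(1-cv)|x|+cv\cdot\frac{8|\xi|}c.$$

Convexity of $z\mapsto z^j$ and stationarity give

$$\langle v|x|^j\rangle\le C_jN^{-j/2}\qquad(j\ge1).\tag{12}$$

To remove the weight $v$, define

$$H=-\sum_g\mu_g\big[s^*\log s_g+(1-s^*)\log(1-s_g)\big],$$

$$\Theta=\sum_g\mu_g\Big[\frac{s^*\bar s}{s_g}+\frac{(1-s^*)(1-\bar s)}{1-s_g}\Big].$$

Under $\nu_N$ we have $s_g\ge\varepsilon\bar s$ and $1-s_g\ge\varepsilon(1-\bar s)$, so both functions are integrable.

The $g$th term of $H$, as a function of $\operatorname{logit}s_g$, has derivative $\mu_g(s_g-s^*)$ and second derivative at most $\mu_g/4$. Assumptions 1 and 5 give $\ell_{\hat s}(s)=-Ky+O(y^2)$ uniformly in $s$. Therefore

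$$H'-H\le-Kxy+Cy^2\le C(x^2+\xi^2).$$

For exchange,

$$\log\frac{s_g^+}{s_g'}\ge1-\frac{s_g'}{s_g^+}=\frac\varepsilon{1-\varepsilon}\Big(\frac{\bar s^+}{s_g^+}-1\Big),$$

and likewise for $1-s_g$. Thus $H^+-H'\le-\frac\varepsilon{1-\varepsilon}(\Theta^+-1)$. Stationarity and $N\varepsilon\to\kappa>0$ now yield

$$\langle\Theta\rangle\le C(1+N\langle x^2\rangle).\tag{13}$$

By Jensen's inequality, $\Theta\ge v^*w\sum_g\mu_g/(s_g(1-s_g))\ge v^*w/v$. Hölder's inequality, (12) and (13) give

$$\big\langle|\sqrt Nx|^j\big\rangle\le\big\langle v|\sqrt Nx|^{4j}\big\rangle^{1/4}\big\langle w/v\big\rangle^{1/4}\big\langle w^{-1/2}\big\rangle^{1/2}\le C_j(1+N\langle x^2\rangle)^{1/4}.$$

Taking $j=2$ bounds $N\langle x^2\rangle$. It follows that every moment of $\sqrt Nx$ and $\sqrt Ny$ is bounded, and so is $\langle\Theta\rangle$. In particular $\bar s=s^*$ holds $\nu$-almost surely, and $\int\Theta\,d\nu<\infty$ by lower semicontinuity. So $\nu$ is concentrated on

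$$\Sigma=\{\mathbf s\in(0,1)^n:\bar s=s^*\}.$$

**Step 3: The size of the fluctuations.** Let $\psi$ be Lipschitz on the cube. Stationarity gives

$$\big\langle\psi(\mathbf s^+)(x^+)^2-\psi(\mathbf s)x^2\big\rangle=0.$$

Since $|\psi(\mathbf s^+)-\psi(\mathbf s)|\le C(|y|+\varepsilon)$, Step 2 implies $N\langle\psi\cdot((x^+)^2-x^2)\rangle\to0$. By (11), $x^+=(1-Kv)x-Kv\xi+O(y^2)$. Average over $\xi$ and use $w=v^*+O(|x|)$ to obtain

$$\Big\langle\psi\,Kv(2-Kv)\Big(Nx^2-\frac{Kvv^*}{2-Kv}\Big)\Big\rangle\to0.$$

By uniform approximation, this holds for all continuous $\psi$. Apply it to $\psi/[K(2-Kv)\max\{v,\eta\}]$. This cancels the factor $Kv(2-Kv)$ except on $\{v<\eta\}$. By Cauchy–Schwarz, that set contributes an error whose limit superior is at most $C\nu(v\le\eta)^{1/2}$. The error vanishes as $\eta\to0$, because $\nu(\Sigma)=1$.

Since $\mathbb E[Ny^2\mid\mathbf s]=Nx^2+w$, we conclude that

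$$\langle\psi\,Ny^2\rangle\to\int\psi\,\frac{2v^*}{2-Kv}\,d\nu.\tag{14}$$

The moment bounds extend (14) to bounded $\psi$ that are continuous off the corners.

**Step 4: The growth rate of the gap.** By Assumption 5, the logarithm of (6) is $\gamma K^2y^2a(1-b)+O(|y|^3)$. The logarithm of (7) is $-\varepsilon\chi(\mathbf s')+O(\varepsilon^2)$, where

$$\chi=\frac{\bar s}b+\frac{1-\bar s}{1-a}-1$$

is bounded and continuous off the corners. On $\Sigma$ we have $\chi=a(1-b)B$, with

$$B=\frac{s^*}{ab}+\frac{1-s^*}{(1-a)(1-b)}.$$

Also $\mathbf s'-\mathbf s\to0$ in probability. Hence $N\langle\Lambda^2\rangle\to0$, and for $\psi$ as in (14),

$$N\langle\psi\Lambda\rangle\to\int\psi\,\Gamma\,d\nu,\qquad\Gamma=a(1-b)\Big[\frac{2\gamma K^2v^*}{2-Kv}-\kappa B\Big].\tag{15}$$

The function $\Gamma$ is bounded on $\Sigma$, and $\Gamma(s^*\mathbf 1)=\kappa_c-\kappa$.

Stationarity of $\rho^j$ gives $N\langle\rho^j(e^{j\Lambda}-1)\rangle=0$. Passing to the limit,

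$$\int\rho^j\,\Gamma\,d\nu=0\qquad(j=1,2,\dots).\tag{16}$$

**Step 5: Conclusions.** By compactness, every sequence of laws on the cube has a weakly convergent subsequence.

*(i)* Suppose some $\nu_N\in\mathcal M_N^-$ had $\int D\,d\nu_N\to0$ along a sequence $N\to\infty$. Any limit $\nu$ would be the point mass at $s^*\mathbf 1$. Then (15) would give $N\int G_N\,d\nu_N\to\kappa_c-\kappa>0$, a contradiction. So the mean of $D$ is bounded below on $\mathcal M_N^-$, uniformly for large $N$. Step 1 transfers this bound to time averages.

*(ii)* We first show that $\Gamma<0$ on $\Sigma$. For fixed $a$ and $b$, the expression $B$ is affine in $s^*\in[a,b]$, with endpoint values $1/(b(1-b))$ and $1/(a(1-a))$. Thus $B\ge4$. Since $v\le v^*$, the bracket in (15) is at most $\kappa_c/v^*-4\kappa$. This is negative under the first hypothesis.

For two groups of equal size, write $a=s^*-\delta$ and $b=s^*+\delta$. Then $v=v^*-\delta^2$, and the bracket is the left side of (2) minus the right side. It decreases strictly in $\delta$, from $(\kappa_c-\kappa)/v^*$ to $-\infty$. So it is also negative under the second hypothesis.

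Now (16) forces $\rho=0$ almost surely under $\nu$. By (15), $N\int G_N\,d\nu_N\to\kappa_c-\kappa$ for every choice of $\nu_N\in\mathcal M_N$. Thus, for large $N$, the mean of $G_N$ is at most $-(\kappa-\kappa_c)/(2N)$ throughout $\mathcal M_N$. Apply (10) and $D\le\rho$.

*(iii)* The monotonicity just noted shows that $\delta_\kappa$ exists and is unique. Take $\nu_N\in\mathcal M_N^-$. On $\Sigma$, the variable $\rho$ increases strictly with $\delta$, so $\Gamma$ is a function of $\rho$. By (16) and the density of polynomials in $C[0,1]$, we have $\rho\Gamma=0$ almost surely under $\nu$.

Thus $\nu$ is concentrated on $\delta\in\{0,\delta_\kappa\}$. Moreover, by (15) with $\psi=1$,

$$0\ge\int\Gamma\,d\nu=(\kappa_c-\kappa)\,\nu(\delta=0).$$

So $\delta=\delta_\kappa$ almost surely. The supremum over $\mathcal M_N^-$ of the mean of $|D-2\delta_\kappa|$ therefore tends to zero. By Step 1, we may take this supremum as $\eta_N$. ∎

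### Proof of Theorem 5

Let $q_1$ and $q_0$ be unit-variance Gaussians with means $\tau$ and $-\tau$, and let the classifier maximize accuracy. Take

$$U_{0\hat0}=0,\quad U_{0\hat1}=3,\quad U_{1\hat0}=1,\quad U_{1\hat1}=2,\quad\beta=6\tau,$$

with $\tau>0$ small. Put $z=\operatorname{logit}(\bar s)/(2\tau)$. The Bayes threshold is $-z$. With $\Phi$ the standard normal distribution function,

$$u=6\tau\big[1+\Phi(z+\tau)-3\Phi(z-\tau)\big].$$

The bracket tends to $1$ at $-\infty$ and to $-1$ at $+\infty$. Its derivative changes sign once, from positive to negative. So $u$ is continuous in $\bar s\in[0,1]$ and has a single zero $s^*$. Assumption 3 follows from (5).

Let $F(s)=s+u(s)s(1-s)$. By (4), as $\tau\to0$, this map converges in the coordinate $z$, in $C^1[-2,2]$, to

$$F_0(z)=z-3(2\Phi(z)-1).$$

The map $F_0$ is odd, and convex on $[0,\infty)$. It has $F_0'(0)=1-6/\sqrt{2\pi}\in(-1.4,-1)$ and $F_0(2)<0$. Hence, on $(0,2]$,

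$$0>F_0(z)\ge\max\{-1.4z,\ z-3\}>-2.$$

Fix $\tau$ small, and let $J$ be the interval corresponding to $|z|\le2$. Then $s^*\in\operatorname{int}J$, $F(J)\subset\operatorname{int}J$ and $F'(s^*)<-1$. Moreover, $s^*$ has no other preimage in $J$.

The global rate obeys $\bar s^+=F(\bar s)-u(\bar s)(w-v)$, where $0\le w-v\le D^2$. On $J$ we have $|u(s)|\le C|s-s^*|$. So there are $c_1,\eta>0$ such that $D\le c_1$ and $\bar s\in J$ imply

$$\bar s^+\in J,\qquad|\bar s^+-s^*|\ge\min\{(1+\eta)|\bar s-s^*|,\ \eta\}.$$

Set $c=\min\{c_1,c_0/2\}$. Suppose that $\limsup_tD[t]<c$ and that $\bar s[t]$ never equals $s^*$. Eventually the global rate either stays outside $J$, or stays in $J$ at distance at least $\eta$ from $s^*$. In both cases, eventually $u^2\ge2\sigma^2$ for some $\sigma>0$ depending only on $\tau$.

If $D[0]>0$, then $D$ is positive at all times. Theorem 3(ii), applied from a late enough time, gives $\liminf_T\operatorname{avg}_TD>c_0/2$ for all $\varepsilon$ below a constant $\varepsilon_1$. This is a contradiction.

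Finally, each $\bar s[t]$ is a real-analytic function of the initial state on $(0,1)^n$. It tends to $0$ as that state tends to $\mathbf 0$, so it is not identically $s^*$. The initial states with $D[0]=0$, or with $\bar s[t]=s^*$ for some $t$, therefore form a null set. ∎

### Proof of Theorem 6

**Lemma C.** *In log-odds coordinates, (3) is a diffeomorphism of $\mathbb R^{m-1}$ that moves each coordinate by at most $L$. Its Jacobian determinant $\mathcal J$ satisfies*

$$\log\mathcal J\ge\frac29\sum_{i<j}p_ip_jA_{ij}^2.$$

*Proof.* Put $d_i=1+(Ap)_i\in[1-\bar u,1+\bar u]$. Coordinate $i$ moves by $\log(d_i/d_m)$, which gives the displacement bound.

As a map of $\mathbb R^m$, (3) preserves $\sum_ip_i$, because $A$ is skew-symmetric. Its Jacobian determinant on the simplex therefore equals the full determinant

$$\det(\operatorname{diag}(d)+\operatorname{diag}(p)A)=\Big(\prod_id_i\Big)\det(\mathrm{Id}+\tilde A),\qquad\tilde A_{ij}=A_{ij}\sqrt{\frac{p_ip_j}{d_id_j}}.$$

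Lebesgue measure in log-odds coordinates has density proportional to $1/\prod_ip_i$ on the simplex. The change of coordinates thus cancels $\prod_id_i$, leaving $\mathcal J=\det(\mathrm{Id}+\tilde A)$.

The nonzero eigenvalues of the skew-symmetric matrix $\tilde A$ form pairs $\pm\mathrm i\theta_l$. With $Y=\sum_{i<j}p_ip_jA_{ij}^2\le1/2$,

$$\mathcal J=\prod_l(1+\theta_l^2)\ge1+\sum_{i<j}\tilde A_{ij}^2\ge1+Y/4.$$

So $\log\mathcal J\ge Y/(4+Y)\ge2Y/9$.

The map is a local diffeomorphism at bounded distance from the identity. It is therefore proper, hence a covering of $\mathbb R^{m-1}$, hence a diffeomorphism. ∎

Generate each training sample by first drawing its vector of strategy counts, and then its ordering and features. Let $\Omega$ collect the randomness used for orderings, for features and by the learner. It is independent of the initial state.

Given $\Omega$, the first $T$ matrices $A[t]$ are determined by the sequence of count vectors. There are at most $(N+1)^{(m-1)T}$ such sequences.

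Fix $\Omega$ and one sequence. By Lemma C, the resulting $T$-round map sends the initial cube injectively into a cube of side $\delta+2LT$. Its Jacobian therefore has mean at most $(1+2LT/\delta)^{m-1}$ over the initial cube. The product of the $n$ groups' Jacobians has mean at most the $n$th power of this number.

Given $\Omega$ and the initial state, each count sequence has probability at most one. Summing over sequences gives

$$\mathbb E\prod_g\prod_{t<T}\mathcal J(p_g[t],A[t])\le(N+1)^{(m-1)T}(1+2LT/\delta)^{(m-1)n}.$$

Take logarithms and use Jensen's inequality. By Lemma C and $h(p)=2\sum_{i<j}p_ip_j$,

$$\mathbb E_t\log\mathcal J(p_g[t],A[t])\ge\sigma^2h(p_g[t])/9.$$

Dividing by $nT$ proves the first claim. For the second, note that (3) multiplies the odds of any strategy by at most $e^L$. Apply Lemma B and $h(\bar p)\ge1-\max_i\bar p_i$. ∎

*An example.* Let strategy $i$ mean qualifying in domain $i$ only. Let successes add across domains, and let imitation be proportional. Suppose each domain satisfies (1) and trains its own classifier on the common sample, as in Proposition 2. Suppose also that the numbers $U^j_{1\hat0}-U^j_{0\hat0}$ are distinct.

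After a sample consisting only of $i$-agents, classifier $i$ accepts everyone and the others reject everyone. Then, for $j\ne i$,

$$W_j-W_i=(U^i_{0\hat1}-U^i_{1\hat1})+(U^j_{1\hat0}-U^j_{0\hat0})>0,$$

and all $m$ fitnesses are distinct. This gives Assumption 3 with $\omega(\eta)=N\eta$. Some unanimous sample occurs with probability at least $m^{1-N}$, which gives $\sigma>0$. None of these constants depends on $n$.

### Proof of Theorem 7

*(i)* Let $R$ be the product of the ratios $W_1/W_0$ over all imitation steps so far. Define $z_g\in(0,1)$ by

$$(s_g,\ 1-s_g)=\theta_g\,(Rz_g,\ 1-z_g),\qquad\theta_g=(1-z_g+Rz_g)^{-1}.$$

Imitation changes $R$ and leaves every $z_g$ fixed. Exchange gives

$$z_g^+=\frac{\sum_hP_{gh}\theta_hz_h}{\sum_hP_{gh}\theta_h}.$$

Thus each $z_g$ stays in $[a[0],b[0]]$. Whatever the value of $R$, the ratios $\theta_h/\theta_g$ are then at least $c=\min\{a[0],1-b[0]\}$. So $\mathbf z$ is multiplied in each round by a stochastic matrix that is entrywise at least $cP$.

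Some power $P^j$ is positive. Hence the range of $\mathbf z$ contracts by a fixed factor every $j$ rounds. The vectors $\mathbf z$ and $\mathbf s$ have the same log-odds gap $\Delta$, which therefore tends to zero geometrically. Finally, $D\le\Delta/4$.

*(ii)* Assume $D[0]>0$, since otherwise $D$ remains zero. Let

$$Q=e^\Delta-1=\frac\rho{1-\rho}=\frac D{a(1-b)}.$$

By convexity,

$$1+Q'\le(1+Q)e^{\bar\alpha D}\le(1+Q)\big(1+D(e^{\bar\alpha}-1)\big).$$

Since $D(1+Q)\le\rho(1+Q)=Q$, this gives $Q'\le e^{\bar\alpha}Q$.

By (7), $\rho'/\rho^+\ge1+\varepsilon\chi(\mathbf s')$, where $\chi=\bar s/b+(1-\bar s)/(1-a)-1$. This expression is affine in $\bar s\in[a,b]$, with endpoint values $a/b$ and $(1-b)/(1-a)$. Each is at least their product $1-\rho$. Therefore

$$\frac1{Q^+}=\frac1{\rho^+}-1\ge\frac{1+\varepsilon(1-\rho')}{\rho'}-1=\frac{1+\varepsilon}{Q'}.$$

Iterate the two bounds and use $D\le Q$. ∎

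### Proof of Theorem 8

Condition on the policies, and let $F=f_{\pi[T-1]}\circ\dots\circ f_{\pi[0]}$. Imitation is increasing and exchange takes averages, so all rates at time $T$ lie in $[F(S),F(S+\delta)]$. By independence, $S$ is still uniform. The conditional mean of $D[T]$ is therefore at most

$$4\int_{1/4}^{1/2}\big(F(s+\delta)-F(s)\big)\,ds=4\Big(\int_{1/2}^{1/2+\delta}F-\int_{1/4}^{1/4+\delta}F\Big)\le4\delta.\qquad∎$$
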